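\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Oracle Properties of\\ Adaptive Penalized Likelihood for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive lasso penalty on the differences between transition probabilities makes it possible to estimate a Markov transition matrix and detect its equal entries at the same time. Zhou, Gao, Chen and Shi introduced this estimator, McALasso, and their main theorem states that it is asymptotically normal and selects the true equalities consistently. We derive both properties, under the original assumptions, from one elementary inequality. Substituting a projection of the maximum likelihood estimator gives normality, and substituting the same projection of McALasso gives selection consistency. The proof needs no epi-convergence, no Karush--Kuhn--Tucker conditions and no preliminary rate of convergence for the penalized estimator. The limiting covariance is that of the true submodel, as the definition of an oracle procedure requires. We show that the unrestricted covariance printed in the original appendix must be replaced by this one whenever an equality is present.
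\end{abstract}

\section{Introduction}
The transition matrix of a finite Markov chain is usually estimated by maximum likelihood. The large-sample theory of the maximum likelihood estimator (MLE) goes back to Anderson and Goodman \cite{anderson} and Billingsley \cite{billingsley}. In applications such as DNA sequence analysis, one also wants to know which transitions share a probability, and there are too many possible patterns to test one at a time. Zhou, Gao, Chen and Shi \cite{zhou} therefore proposed McALasso, which adds to the negative log-likelihood an adaptive lasso penalty on pairwise differences. Their Theorem~1 states that McALasso has the oracle properties.

Such properties have been studied mainly in regression. Fan and Li \cite{fan} established them for nonconcave penalties in three stages: a rate of convergence, then sparsity, then an expansion of the estimating equations. For the adaptive lasso, Zou \cite{zou} found the limit of the rescaled objective, passed to minimizers by the epi-convergence results of Geyer \cite{geyer} and Knight and Fu \cite{knight}, and obtained selection consistency from the Karush--Kuhn--Tucker (KKT) conditions. Bondell and Reich \cite{bondell} and Gertheiss and Tutz \cite{gertheiss} extended Zou's theorem to pairwise differences in linear models, and Viallon et al.\ \cite{viallon} to differences along a graph in generalized linear models. More recently, Hejn\'y, Wallin and Bogdan \cite{hejny} treated fixed polyhedral penalties with general losses and independent data. They prove in turn consistency, a rate, convergence of the objective and its minimizer, and convergence of the pattern. The argument of Zhou et al.\ follows Zou's scheme.

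The purpose of this paper is to replace these stages by a single inequality. Since the negative logarithm is strongly convex on the whole of $(0,1]$, McALasso can be compared with another matrix before anything is known about where it lies. We compare it with two matrices that satisfy the true equalities: a projection of the MLE and a projection of McALasso itself. Each comparison yields one oracle property. The penalty is never differentiated, so overlapping pairs cause no difficulty, and the row constraints need no multipliers. Apart from elementary facts on convergence in distribution, we quote only the ergodic theorem and the martingale central limit theorem, and use them only for the ordinary MLE.

The ingredients have precedents. Comparing two values of the objective is the ``basic inequality'' method of lasso theory; see B\"uhlmann and van de Geer \cite{buhlmann}. Hjort and Pollard \cite{pollard} used convexity to keep a minimizer close to an explicit approximation, and Wang and Leng \cite{wang} measured distance from the MLE in the information metric in their version of the adaptive lasso. Obtaining exact zeros by comparing an estimator with its own projection is also a known device; see Huang, Horowitz and Ma \cite{huang} and, closest to our use, Step~5 in the proof of Theorem~3.1 of \cite{hejny}. Our contribution is to put this comparison in a form that also gives the limit law, so that the stages which normally precede it can be dropped.

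Section~\ref{sec:est} describes the MLE and the model with known equalities. Section~\ref{sec:reg} defines McALasso, states the theorem and explains the correction to its covariance, which Section~\ref{sec:num} illustrates. The complete proof is in Appendix~\ref{app}.

\section{Estimation of the Transition Matrix}\label{sec:est}
\subsection{Maximum Likelihood Estimation}
Let $X_0,\ldots,X_{N-1}$ be a homogeneous Markov chain on $\{1,\ldots,m\}$, with $m\ge2$ fixed and any initial distribution. As in \cite[Eq.~(1)]{zhou}, all entries of the true transition matrix $P^*=(p^*_{ij})$ are positive. Its stationary distribution $\pi$ is then unique and positive. Write $n_{ij}$ for the number of transitions from $i$ to $j$, and $n_{i\cdot}=\sum_j n_{ij}$. The negative log-likelihood and the MLE $\hat P$ are
\[
\ell(P)=-\sum_{i,j}n_{ij}\log p_{ij},\qquad \hat p_{ij}=\frac{n_{ij}}{n_{i\cdot}}.
\]
We identify $m\times m$ matrices with vectors of length $m^2$, row by row. If $p_i^*$ is the $i$th row of $P^*$ written as a column, the limiting covariance of the MLE is the block diagonal matrix
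\begin{equation}\label{eq:Sigma}
\Sigma=\diag\bigl(\mathcal Z_1/\pi_1,\ldots,\mathcal Z_m/\pi_m\bigr),\qquad
\mathcal Z_i=\diag(p_i^*)-p_i^*p_i^{*\top}.
\end{equation}

\subsection{Estimation under Known Equalities}
Let $\mathcal T$ be the set of pairs of distinct cells of the matrix, each pair listed in one order. (Theorem~\ref{thm} and its proof hold unchanged for any fixed collection of such pairs.) For a matrix $x$ and $t=((i,j),(k,l))\in\mathcal T$, the \emph{gap} of $x$ at $t$ is $\bar x_t=x_{ij}-x_{kl}$. The set of \emph{active} pairs is $\mathcal A=\{t\in\mathcal T:\bar p^*_t\ne0\}$. Define the linear spaces
\[
\mathcal E=\Bigl\{x:\ \sum_j x_{ij}=0\text{ for all }i\Bigr\},\qquad
\mathcal V=\{x\in\mathcal E:\ \bar x_t=0\text{ for all }t\notin\mathcal A\}.
\]
The \emph{true submodel} consists of the positive transition matrices that satisfy the true equalities. These are exactly the positive matrices in $P^*+\mathcal V$.

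Throughout, we use the inner product given by the Fisher information,
\[
\langle x,y\rangle=\sum_{i,j}\frac{\pi_i}{p^*_{ij}}\,x_{ij}y_{ij}=x^\top Wy,\qquad W=\diag(\pi_i/p^*_{ij}).
\]
We write $\|\cdot\|$ for its norm and $Q$ for the orthogonal projection onto $\mathcal V$. If the columns of $B$ form a basis of $\mathcal V$, then $J=B^\top WB$ is the information matrix of the submodel $\theta\mapsto P^*+B\theta$ at $\theta=0$ (see Hjort and Varin \cite[Section~2]{varin}), and $Q=BJ^{-1}B^\top W$. Since $(\Sigma Wx)_{ij}=x_{ij}-p^*_{ij}\sum_k x_{ik}$, we have $\Sigma WB=B$. The covariance of the true submodel therefore satisfies
\begin{equation}\label{eq:oraclecov}
\Sigma_{P^*}:=BJ^{-1}B^\top=Q\Sigma Q^\top .
\end{equation}
If $\mathcal V=\{0\}$, both $Q$ and $\Sigma_{P^*}$ are zero.

\section{Regularization Method}\label{sec:reg}
\subsection{Objective}
The aim is to find the true equalities and to estimate $P^*$ as accurately as if they had been given. The following is Definition~1 of \cite{zhou}, with the covariance of the submodel written out.

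\begin{definition}\label{def}
Let $\tilde P$ be an estimator and $\tilde{\mathcal A}=\{t\in\mathcal T:\bar{\tilde p}_t\neq0\}$. We say that $\tilde P$ has the oracle properties if $\sqrt N(\tilde P-P^*)\to_d\mathscr N(0,\Sigma_{P^*})$ and $\Pr(\tilde{\mathcal A}=\mathcal A)\to1$.
\end{definition}

Zhou et al.\ ask for normality of the active part $\tilde P_{\mathcal A}$ only. This may be read as the vector of active gaps or as the vector of entries that occur in active pairs. In both cases $P_{\mathcal A}=DP$ for a fixed matrix $D$, so the statement for the whole matrix gives
$\sqrt N(\tilde P_{\mathcal A}-P^*_{\mathcal A})\to_d\mathscr N(0,D\Sigma_{P^*}D^\top)$.

\subsection{Adaptive Lasso}
For $\gamma>0$ and $\lambda=\lambda_N>0$, the McALasso estimator $\tilde P$ minimizes
\begin{equation}\label{eq:F}
\mathcal F(P)=\ell(P)+\lambda\sum_{t\in\mathcal T}\hat w_t|\bar p_t|,\qquad \hat w_t=|\bar{\hat p}_t|^{-\gamma},
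\end{equation}
over transition matrices with positive entries. We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$.

The minimizer exists and is unique when all $n_{ij}>0$. Indeed, on the compact set of all transition matrices, $\mathcal F$ is then lower semicontinuous, infinite if an entry vanishes, finite at the constant matrix $(1/m)$, and strictly convex where it is finite. The probability that some $n_{ij}$ is zero tends to zero by Lemma~\ref{lem:mle}, and on that event the estimators may be defined arbitrarily.

\begin{theorem}\label{thm}
Let $\gamma>0$, $\lambda/\sqrt N\to0$ and $\lambda N^{(\gamma-1)/2}\to\infty$. Then McALasso has the oracle properties:
\begin{itemize}
\item \textbf{Asymptotic normality:} $\sqrt N(\tilde P-P^*)=Q\sqrt N(\hat P-P^*)+o_p(1)\to_d\mathscr N(0,\Sigma_{P^*})$.
\item \textbf{Variable selection consistency:} $\Pr(\tilde{\mathcal A}=\mathcal A)\to1$.
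\end{itemize}
\end{theorem}
The proof is given in Appendix~\ref{app}.

\begin{remark}\label{rem:cov}
For its covariance, Theorem~1 of \cite{zhou} refers to an appendix that displays the unrestricted matrix $\Sigma$ of Eq.~\eqref{eq:Sigma}. If $P^*$ has no equal entries, then $\mathcal V=\mathcal E$ and $\Sigma_{P^*}=\Sigma$, so the statements agree. Otherwise $\Sigma$ is incompatible with selection consistency. Suppose that two cells satisfy $p^*_{ij}=p^*_{kl}=q$. Selection consistency forces $\tilde p_{ij}-\tilde p_{kl}=0$ with probability tending to one. Under $\mathscr N(0,\Sigma)$, however, this gap has variance $2q/\pi_i>0$ if $i=k$, and $q(1-q)(1/\pi_i+1/\pi_k)>0$ if $i\ne k$.

Restricting to a nonempty $\mathcal A$ does not remove the conflict. Some third cell then has a probability different from $q$ and forms an active pair with each of the two tied cells. Their gap is thus a linear function of $P_{\mathcal A}$ under either reading. The original theorem must therefore be read with $\Sigma_{P^*}$, in agreement with its authors' definition of the oracle properties.
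\end{remark}

\section{Numerical Analysis}\label{sec:num}
We compute the size of the correction for the matrix used in the simulations of \cite{zhou}. This matrix and a parametrization of its true submodel are
\[
P^*=\begin{pmatrix}0.4&0.2&0.4\\0.5&0.3&0.2\\0.4&0.34&0.26\end{pmatrix},\qquad
P(a,b,c)=\begin{pmatrix}a&1-2a&a\\2ab&2a(1-b)&1-2a\\a&(1-a)c&(1-a)(1-c)\end{pmatrix},
\]
and $\pi=(225,142,160)/527$. The log-likelihood is a sum of separate functions of $a$, $b$ and $c$, so the information matrix is diagonal. At $a=0.4$, its entry for $a$ is
\[
(\pi_1+\pi_2)\Bigl(\frac2a+\frac4{1-2a}\Bigr)+\frac{\pi_3}{a(1-a)}=\frac{29525}{1581}.
\]
Table~\ref{tab} lists the resulting limiting variances. The two covariances differ substantially, even for an active gap.

\begin{table}[ht]
\centering
\caption{Limiting Variances of the Errors Scaled by $\sqrt N$}\label{tab}
\begin{tabular}{lccc}
\toprule
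\textbf{Procedure}&$p_{11}$&$p_{11}-p_{12}$ (active)&$p_{11}-p_{13}$ (tied)\\
\midrule
MLE ($\Sigma$)&0.562&1.312&1.874\\
McALasso ($\Sigma_{P^*}$)&0.054&0.482&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Both oracle properties of McALasso follow from $\mathcal F(\tilde P)\le\mathcal F(P)$ for two choices of $P$ in the true submodel. The proof also describes the estimator: to first order, it is the projection of the MLE onto that submodel in the information metric. The weights enter only through the two limits in Eq.~\eqref{eq:weights} below. The theorem therefore extends to any nonnegative weights and any data-dependent $\lambda$ for which those limits hold.

\appendix
\section{Appendix}\label{app}
\textbf{Proof of Theorem \ref{thm}.} Put
\[
z=\sqrt N(\hat P-P^*),\qquad u=\sqrt N(\tilde P-P^*),\qquad c_t=\lambda\hat w_t/\sqrt N .
\]
Both $z$ and $u$ lie in $\mathcal E$. Relations between random quantities are asserted on events whose probability tends to one. We begin with the classical limit law of the MLE \cite{anderson,billingsley}, whose proof is included for completeness.

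\begin{lemma}\label{lem:mle}
We have $n_{i\cdot}/N\to_p\pi_i$ and $z\to_d\mathscr N(0,\Sigma)$. In particular, $z=O_p(1)$ and $n_{ij}/N\to_p\pi_ip^*_{ij}>0$.
\end{lemma}
\begin{proof}
The first limit is the ergodic theorem for finite irreducible chains \cite[Theorem~1.10.2]{norris}. The martingale central limit theorem \cite[Corollary~3.1]{hall}, with the Cram\'er--Wold device, states that $N^{-1/2}\sum_{s=1}^{N-1}\xi_s\to_d\mathscr N(0,\Gamma)$ for uniformly bounded martingale differences $\xi_s$ whose average conditional covariance tends in probability to a constant matrix $\Gamma$. Take
\[
(\xi_s)_{ij}=\mathbf 1\{X_{s-1}=i\}\bigl(\mathbf 1\{X_s=j\}-p^*_{ij}\bigr).
\]
The conditional covariance is block diagonal with blocks $\mathbf 1\{X_{s-1}=i\}\mathcal Z_i$, so $\Gamma$ has blocks $\pi_i\mathcal Z_i$. Since $z_{ij}=(N/n_{i\cdot})\,N^{-1/2}\sum_s(\xi_s)_{ij}$, Slutsky's theorem gives the claim.
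\end{proof}

If $t\in\mathcal A$, then $\hat w_t\to_p|\bar p^*_t|^{-\gamma}<\infty$. If $t\notin\mathcal A$, then $c_t=\lambda N^{(\gamma-1)/2}|\bar z_t|^{-\gamma}$ with $\bar z_t=O_p(1)$. The assumptions on $\lambda$ therefore give
\begin{equation}\label{eq:weights}
c_t\to_p0\quad(t\in\mathcal A),\qquad c_t\to_p\infty\quad(t\notin\mathcal A).
\end{equation}
The next lemma is the inequality from which both properties follow. It assumes no bound on $u$.

\begin{lemma}\label{lem:key}
Let $v=v_N$ be any random element of $\mathcal V$ with $v=O_p(1)$. There are a constant $\kappa>0$ and nonnegative random variables $b_N\to_p\infty$ and $\varepsilon_N\to_p0$ such that
\begin{equation}\label{eq:key}
\kappa\|u-v\|^2+b_N\|u-Qu\|\ \le\ \langle z-v,\,u-v\rangle+\varepsilon_N\|u-v\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $P=P^*+v/\sqrt N$ and $d=u-v=\sqrt N(\tilde P-P)$. As $P\to_pP^*$, the matrix $P$ is positive and belongs to the true submodel, so $\mathcal F(\tilde P)\le\mathcal F(P)<\infty$. We bound the two parts of $\mathcal F(\tilde P)-\mathcal F(P)$ from below.

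\emph{The likelihood.} The second derivative of $-\log$ is at least $1$ on $(0,1]$, so
\[
\ell(\tilde P)-\ell(P)\ \ge\ \sum_{i,j}\frac{n_{ij}}{2N}\,d_{ij}^2-\sum_{i,j}\frac{n_{ij}}{\sqrt N\,p_{ij}}\,d_{ij}.
\]
By Lemma~\ref{lem:mle}, the first sum is at least $\kappa\|d\|^2$ with $\kappa=\frac14\min_{i,j}(p^*_{ij})^2$. The rows of $d$ sum to zero, so in the second sum we may replace $n_{ij}$ by $n_{ij}-n_{i\cdot}p_{ij}=n_{i\cdot}(z_{ij}-v_{ij})/\sqrt N$. That sum becomes
\[
\sum_{i,j}\frac{n_{i\cdot}}{Np_{ij}}\,(z_{ij}-v_{ij})\,d_{ij}.
\]
Here $n_{i\cdot}/(Np_{ij})\to_p\pi_i/p^*_{ij}$ and $z-v=O_p(1)$. Hence
\begin{equation}\label{eq:lik}
\ell(\tilde P)-\ell(P)\ \ge\ \kappa\|d\|^2-\langle z-v,d\rangle-o_p(1)\|d\|.
\end{equation}

\emph{The penalty.} By the definition of $\mathcal V$, the function $x\mapsto\sum_{t\notin\mathcal A}|\bar x_t|$ is a norm on the finite-dimensional space $\mathcal E\cap\mathcal V^\perp$. It is therefore at least $\rho\|x\|$ on that space, for a constant $\rho>0$. We apply this to $x=u-Qu$, which has the same gaps as $u$ at every $t\notin\mathcal A$. Let $b_N=\rho\min\bigl(\{N\}\cup\{c_t:t\notin\mathcal A\}\bigr)$, which is finite and tends to infinity in probability by Eq.~\eqref{eq:weights}. Using $\bar p_t=\bar p^*_t=0$ for $t\notin\mathcal A$, and the triangle inequality and Eq.~\eqref{eq:weights} for $t\in\mathcal A$, we get
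\begin{equation}\label{eq:pen}
\lambda\sum_{t\in\mathcal T}\hat w_t\bigl(|\bar{\tilde p}_t|-|\bar p_t|\bigr)
\ \ge\ \sum_{t\notin\mathcal A}c_t|\bar u_t|-\sum_{t\in\mathcal A}c_t|\bar d_t|
\ \ge\ b_N\|u-Qu\|-o_p(1)\|d\|.
\end{equation}
The left sides of Eqs.~\eqref{eq:lik} and \eqref{eq:pen} add up to $\mathcal F(\tilde P)-\mathcal F(P)\le0$, which proves Eq.~\eqref{eq:key}.
\end{proof}

We apply the lemma with $v=Qz$ and then with $v=Qu$. Because $Q$ is an orthogonal projection, both choices satisfy
\begin{equation}\label{eq:cs}
\langle z-v,\,u-v\rangle=\langle z,\,u-Qu\rangle\le\|z\|\,\|u-Qu\|.
\end{equation}

\medskip\noindent\textbf{Asymptotic normality.} Take $v=Qz$, which is $O_p(1)$. Since $\|z\|\le b_N$ with probability tending to one, Eqs.~\eqref{eq:key} and \eqref{eq:cs} leave
\[
\kappa\|u-Qz\|^2\le\varepsilon_N\|u-Qz\|.
\]
Thus $u=Qz+o_p(1)$, and $u\to_d\mathscr N(0,\Sigma_{P^*})$ by Lemma~\ref{lem:mle} and Eq.~\eqref{eq:oraclecov}.

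\medskip\noindent\textbf{Variable selection consistency.} We now know that $u=O_p(1)$, so we may take $v=Qu$. Eqs.~\eqref{eq:key} and \eqref{eq:cs} give
\[
\bigl(b_N-\|z\|-\varepsilon_N\bigr)\,\|u-Qu\|\le0.
\]
With probability tending to one the first factor is positive, and then $u=Qu\in\mathcal V$. This says that $\bar{\tilde p}_t=0$ for every $t\notin\mathcal A$. For each of the finitely many $t\in\mathcal A$, we have $\bar{\tilde p}_t\to_p\bar p^*_t\ne0$. Hence $\Pr(\tilde{\mathcal A}=\mathcal A)\to1$. \qed

\end{document}
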